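\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{assumption}{Standing assumption (A)}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\EQ}{\mathbb{E}^{\mathbf{Q}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\UG}{\mathcal{U}_\Gamma}
\newcommand{\hpi}{\hat\pi}
\newcommand{\bs}{\bar\sigma}

\title{Utility maximization beyond CRRA preferences in jump models with
nonlinear wealth dynamics: an explicit solution up to a bounded factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
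\maketitle

\begin{abstract}
We study expected utility from terminal wealth in a pure-jump market with
constant local characteristics, bounded jumps, convex constraints and a concave
margin payment function. Relative risk aversion may vary arbitrarily in a compact
interval, provided that near this interval the optimal CRRA portfolio is risky,
satisfies the first-order condition and depends smoothly on risk aversion. We
prove that the marginal value of wealth is comparable to an explicit Lebesgue
norm with variable exponent, and that an explicit rule for switching among CRRA
portfolios is optimal up to a bounded factor in initial wealth. The constants do
not depend on the utility function, the initial wealth or the horizon $T$. If the
interval does not contain the logarithmic case, we also show that the least
multiple of capital with which a single fund can serve all these investors is
$T^{\kappa+o(1)}$, with an explicit $\kappa\in[0,1]$.
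\end{abstract}

\section{Introduction}

This paper asks how to invest in an incomplete jump market with frictions when
the utility function is neither a power nor the logarithm. The market is that of
Junca and Serrano \cite{JS}, with constant coefficients and several assets. Prices
are driven by a marked point process, and a concave function of the portfolio in
the wealth equation accounts for borrowing spreads or stock loan fees.

Convex duality characterizes optimal policies in great generality, see
Cvitani\'c and Karatzas \cite{CK}, Kramkov and Schachermayer \cite{KS} and, for
nonlinear wealth dynamics, Cuoco and Liu \cite{CL} and Klein and Rogers
\cite{KR}. It rarely computes them. The sufficient condition of \cite{JS} couples
the portfolio to a backward SDE, and is solved there for the CRRA utilities
$x^\gamma/\gamma$ and $\ln x$. With constant coefficients the answer is a constant
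portfolio $\hpi(\gamma)$, as in Kallsen \cite{Ka} and Nutz \cite{Nu}. Other
utilities lead to a fully nonlinear, nonlocal Bellman equation. The usual
linearizations require a complete market or homothetic preferences, see
Nadtochiy and Tehranchi \cite{NT}.

Our main result is that the curve $\gamma\mapsto\hpi(\gamma)$ solves the general
problem up to a bounded factor. Let $e^{T\Psi(\gamma)}$ be the $\gamma$-th moment
at time $T$ of a unit of wealth invested in $\hpi(\gamma)$. Let
$\Gamma\subset(-\infty,1)$ be a compact interval near which $\hpi$ is smooth, risky
and satisfies the first-order condition. For any utility $U$ whose relative risk
aversion stays in $1-\Gamma$, put $\phi(z)=e^zU'(e^z)$ and define
$\Y=\Y_T(U,x)>0$ by
\begin{equation}\label{Y}
\sqrt T\int_\Gamma\left(\frac{\phi\bigl(\ln x+T\Psi'(\gamma)\bigr)\,
e^{-T[\gamma\Psi'(\gamma)-\Psi(\gamma)]}}{\Y}\right)^{p(\gamma)}d\gamma=1 .
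\end{equation}
The exponent $p(\gamma)$ is computed in \eqref{pk} from the slope of $\hpi$.
Theorem \ref{main} states that $x$ times the marginal value of wealth lies between
$\Y/C$ and $C\Y$. It also gives an explicit feedback process $\gamma_t$ such that
the strategy $\hpi(\gamma_t)$, started with capital $Cx$, does at least as well as
every strategy started with $x$. One constant $C$ serves all such $U$, all $x>0$
and all $T\ge1$.

As an application we measure the failure of the mutual fund theorem (see
Schachermayer et al.\ \cite{SST} for the exact theory) in the strong sense in which
all clients put all their wealth in the same fund. If $0\notin\Gamma$, the fund
needs $T^{\kappa+o(1)}$ times the capital of a client in order to match the optimal
utility of every client. An explicit fund, independent of the horizon, attains this
exponent. In our examples $\kappa=1$ when there is one jump size and the friction
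is locally linear, $\kappa<1$ when there are several jump sizes, and $\kappa=0$ when
the friction holds $\hpi$ at a kink. The question is an analogue, for unknown
preferences, of the one answered by Cover's universal portfolio \cite{Co} for
unknown returns.

The closest earlier results concern long horizons. Turnpike theorems
\cite{DRB,GKRX,BZ} and the robustness theorem of Guasoni et al.\ \cite{GMX} treat a
fixed utility which is asymptotically CRRA. They give exact limits, in some cases
for much more general markets, but only one exponent $\gamma$ is involved. Large
deviations control, as in Pham \cite{Ph} and Hata et al.\ \cite{HNS}, uses the whole
function $\Psi$ and determines exponential rates. We impose no asymptotic form on
$U$, and we determine the marginal value up to a constant. We know of no earlier
formula of this accuracy, uniform in $U$ and $T$, for an incomplete jump market.

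Several ideas in the proof come from elsewhere. Dual bounds built from a trial
strategy were used by Haugh et al.\ \cite{HKW}. The exponent $1/p$ is a version of the
distortion power of Zariphopoulou \cite{Za}, although here it depends on the state
and linearizes the equation only up to an integrable error. Logarithmic terms like
the one in \eqref{W} are familiar for equations of Burgers type \cite{HS}, and
Lemma \ref{heat} is in the spirit of Hamilton's gradient estimate \cite{Ha}. We do
not treat consumption, random local characteristics, or intervals $\Gamma$ that
contain a corner of $\hpi$.

Section 2 sets up the model. Section 3 states the standing assumption and introduces
the exponents $p$ and $\kappa$. In Section 4 we prove an approximate verification
lemma, construct the strategy and prove the main result. Section 5 contains the
theorem on a single fund and the two margin payment functions of \cite{JS}.

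\section{Market model, non-linear wealth dynamics and utility maximization problem}

Let $(\Omega,\F,\mathbf P)$ carry a filtration $(\F_t)$ satisfying the usual
conditions and a marked point process $(\tau_k,Y_k)_{k\ge1}$ with marks in
$(-1,\infty)^d$. We assume that its counting measure $N(dy,dt)$ has compensator
$\nu(dy)\,dt$, where $\nu$ is a finite measure with compact support in $\R^d$. We
write $N_t$ for the number of events up to time $t$. The money account earns a
constant rate $r$, and the risky assets follow
\[
dS^i_t=S^i_{t-}\Bigl[\mu^i\,dt+\int y^i\,N(dy,dt)\Bigr],\qquad i=1,\dots,d.
\]
Let $K\subset\R^d$ be closed and convex with $0\in K$, and let the margin payment
function $g:K\to\R$ be concave and continuous with $g(0)=0$. Put
\[
b(\pi):=r+g(\pi)+\pi\cdot(\mu-r\mathbf 1).
\]
A predictable $K$-valued process $\pi$ of portfolio proportions is
\emph{admissible} if $\int_0^T(|\pi_t|+|g(\pi_t)|)\,dt<\infty$ and
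$1+\pi_{\tau_k}\cdot Y_k>0$ whenever $\tau_k\le T$. It turns initial wealth $x$ into
$xV^\pi_t$, where
\[
V^\pi_t=\exp\Bigl(\int_0^tb(\pi_u)\,du\Bigr)\prod_{\tau_k\le t}(1+\pi_{\tau_k}\cdot Y_k).
\]
Accounts can be pooled. Given admissible $\pi^1,\pi^2$ and $x_1,x_2>0$, let $\pi_t$
be the average of the $\pi^i_t$ with weights proportional to $x_iV^{\pi^i}_{t-}$. Then
\begin{equation}\label{pool}
(x_1+x_2)V^\pi\ge x_1V^{\pi^1}+x_2V^{\pi^2},
\end{equation}
because both sides have the same relative jumps and $b$ is concave.

Let $\Gamma=[\gamma_-,\gamma_+]$ with $\gamma_-<\gamma_+<1$. We denote by $\UG$ the
class of $C^1$ functions $U:(0,\infty)\to\R$ for which $\phi(z):=e^zU'(e^z)$ is
positive and
\begin{equation}\label{class}
e^{\gamma_-u}\phi(z)\le\phi(z+u)\le e^{\gamma_+u}\phi(z),\qquad z\in\R,\ u\ge0.
\end{equation}
For $U\in C^2$ this says that $-xU''(x)/U'(x)\in[1-\gamma_+,1-\gamma_-]$, the type
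of condition used by Kramkov and S\^\i rbu \cite{KSi}. The class is closed under
sums, positive multiples and rescaling of wealth. If $0\notin\Gamma$ we always fix
the additive constant by $U(0+)=0$ when $\gamma_->0$ and by $U(\infty)=0$ when
$\gamma_+<0$. Integrating \eqref{class} then shows that $|U(e^z)|/\phi(z)$ lies
between $1/|\gamma_-|$ and $1/|\gamma_+|$, and that $z\mapsto|U(e^z)|$ also satisfies
\eqref{class}.

The value function is
\[
\vartheta_T(U,x):=\sup_\pi\E\bigl[U(xV_T^\pi)\bigr],
\]
where $\pi$ ranges over admissible strategies with $\E[U(xV_T^\pi)^-]<\infty$. By
\eqref{pool} it is concave in $x$. We write $\vartheta_T'$ for either of its one-sided
derivatives in $x$.

\section{Main assumption: a smooth curve of CRRA portfolios}

\begin{assumption}
There are an open interval $\OO$ with $\Gamma\subset\OO\subset(-\infty,1)$ and a
$C^\infty$ map $\hpi:\OO\to K$ such that, for each $\gamma\in\OO$:
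\begin{enumerate}
\item[(i)] $1+\hpi(\gamma)\cdot y>0$ on the support of $\nu$, and
$\nu\{y:\hpi(\gamma)\cdot y\ne0\}>0$;
\item[(ii)] $\hpi(\gamma)$ maximizes $b(\pi)+\pi\cdot\zeta(\gamma)$ over $\pi\in K$,
where $\zeta(\gamma):=\int y\,(1+\hpi(\gamma)\cdot y)^{\gamma-1}\nu(dy)$.
\end{enumerate}
\end{assumption}

Condition (ii) is the optimality condition of \cite[Section 5]{JS} for the CRRA
utility with exponent $\gamma$, where $\gamma=0$ stands for the logarithm. Define
\[
\ell_\gamma(y):=\ln(1+\hpi(\gamma)\cdot y),\qquad
\nu_\gamma(dy):=e^{\gamma\ell_\gamma(y)}\nu(dy),\qquad
\beta(\gamma):=b(\hpi(\gamma)),
\]
\[
\Psi(\gamma):=\gamma\beta(\gamma)+\int(e^{\gamma\ell_\gamma}-1)\,d\nu,\qquad
\sigma^2(\gamma):=\int\ell_\gamma^2\,d\nu_\gamma>0 .
\]
With $\dot\ell_\gamma:=\partial_\gamma\ell_\gamma
=\hpi'(\gamma)\cdot y/(1+\hpi(\gamma)\cdot y)$, we set
\begin{equation}\label{pk}
\varepsilon(\gamma):=\frac1{\sigma^2(\gamma)}\int\ell_\gamma\dot\ell_\gamma\,d\nu_\gamma,
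\qquad p(\gamma):=1+\gamma\varepsilon(\gamma),\qquad
\kappa(\gamma):=\frac{\varepsilon(\gamma)}{p(\gamma)} .
\end{equation}

\begin{lemma}\label{crra}
The functions $\beta$ and $\Psi$ are smooth on $\OO$, and
\[
\Psi'=\beta+\int\ell_\gamma\,d\nu_\gamma,\qquad \Psi''=p\,\sigma^2,\qquad
0\le\varepsilon\le\frac1{1-\gamma}.
\]
In particular $p(\gamma)$ lies between $1$ and $1/(1-\gamma)$, $\Psi''>0$,
$0\le\kappa\le1$ and $\gamma\kappa=1-1/p$.
\end{lemma}

\begin{proof}
Let $\Delta=\hpi(\gamma')-\hpi(\gamma)$. Condition (ii) at $\gamma$ and at $\gamma'$
gives
\[
-\Delta\cdot\zeta(\gamma')\le\beta(\gamma')-\beta(\gamma)\le-\Delta\cdot\zeta(\gamma).
\]
Hence $\beta'=-\hpi'\cdot\zeta=-\int\dot\ell_\gamma\,d\nu_\gamma$, and the formulas for
$\Psi'$ and $\Psi''$ follow by differentiation. The same inequalities give
\begin{equation}\label{mono}
0\le\hpi'\cdot\zeta'=\int\dot\ell_\gamma\bigl(\ell_\gamma-(1-\gamma)\dot\ell_\gamma\bigr)\,d\nu_\gamma .
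\end{equation}
By Cauchy--Schwarz, $\varepsilon\sigma^2\ge(1-\gamma)\int\dot\ell_\gamma^2\,d\nu_\gamma
\ge(1-\gamma)\varepsilon^2\sigma^2$, which is the bound on $\varepsilon$.
\end{proof}

We shall often use the growth rate $a=\Psi'(\gamma)$ as a variable. Define smooth
functions on $\Psi'(\OO)$ by
\[
I(a):=\gamma a-\Psi(\gamma),\qquad \bs(a):=\sigma(\gamma),\qquad \delta(a):=1/p(\gamma).
\]
Then $I'(a)=\gamma$, $I''>0$ and
\begin{equation}\label{delta}
\delta=\bs^2I''.
\end{equation}
Let $\xi$ be a primitive of $1/\bs$, and let $J=[a_-,a_+]:=\Psi'(\Gamma)$. Fix compact
intervals $J\subset J_1\subset J_2\subset\Psi'(\OO)$, each contained in the interior of
the next.

From now on the positive constants $c,C$, and those implied by $O(\cdot)$ and
$\asymp$, depend only on the market and on these intervals. They never depend on
$T$, $x$ or $U$.

\section{Convex duality approach and main result}

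Let $(\gamma_t)$ be a predictable process with values in a compact subset of $\OO$.
Let $V$ be the wealth of the strategy $\hpi(\gamma_t)$ with $V_0=1$, and put
\[
Z:=\ln V,\qquad
M_t:=\exp\Bigl(\int_0^t\gamma_u\,dZ_u-\int_0^t\Psi(\gamma_u)\,du\Bigr).
\]
The ratio $M/V$ is the deflator $H^\varphi$ of \cite{JS} for
$\varphi(t,y)=(1+\hpi(\gamma_t)\cdot y)^{\gamma_t-1}$, and the next lemma is their
budget inequality for this choice.

\begin{lemma}\label{budget}
The measure $d\Q=M_T\,d\mathbf P$ is a probability under which $N$ has compensator
$\nu_{\gamma_t}(dy)\,dt$ on $[0,T]$. Every admissible $\pi$ satisfies
$\EQ[V^\pi_T/V_T]\le1$.
\end{lemma}

\begin{proof}
$M$ is the stochastic exponential of the integral of the bounded function
$e^{\gamma_t\ell_{\gamma_t}}-1$ against $N(dy,dt)-\nu(dy)dt$. So it is a martingale,
and Girsanov's theorem gives the compensator. Under $\Q$ the relative drift of the
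positive process $V^\pi/V$ is
$b(\pi_t)-\beta(\gamma_t)+(\pi_t-\hpi(\gamma_t))\cdot\zeta(\gamma_t)$. This is
nonpositive by (A), so $V^\pi/V$ is a supermartingale.
\end{proof}

The strategy would be optimal if $U'(V_T)$ were proportional to the deflator, that
is, if
\[
D:=\phi(Z_T)/M_T
\]
were constant. The next lemma shows that it is optimal up to a bounded factor as
soon as $D$ is of order one under $\Q$. Put $\bar\gamma:=\max(\gamma_+,\frac12)$ and
$q:=2/(1-\bar\gamma)$.

\begin{lemma}\label{verif}
Let $U\in\UG$ and $A\ge1$, and suppose that
\begin{equation}\label{cert}
\EQ[D^q]\le A,\qquad \Q(D\ge1/A)\ge1/A .
\end{equation}
Then there is $\Lambda\ge1$, depending only on $A$ and $\Gamma$, such that
$\vartheta_T(U,1)\le\E[U(\Lambda V_T)]$. Moreover $\vartheta_T'(U,1)$, and also
$|\vartheta_T(U,1)|$ if $0\notin\Gamma$, lie between positive constants depending only
on $A$ and $\Gamma$.
\end{lemma}

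\begin{proof}
The function $v(x):=\E[U(xV_T)]$ is finite, since $|Z_T|$ is at most a multiple of
$T+N_T$. Let $\pi$ be admissible, $\Xi:=V_T^\pi/V_T$ and $\Lambda\ge4A$. Then
\[
\E[U(V^\pi_T)]-v(\Lambda)
=\EQ\Bigl[D\int_{\ln\Lambda}^{\ln\Xi}\frac{\phi(Z_T+u)}{\phi(Z_T)}\,du\Bigr].
\]
On $\{\Xi>\Lambda\}$ the integral is at most
$2\Xi^{\bar\gamma}\le2\Lambda^{-1/q}\Xi^{1-1/q}$. By H\"older's inequality and Lemma
\ref{budget}, this event contributes at most $2(A/\Lambda)^{1/q}$. On
$\{\Xi\le\Lambda\}$ the integral is nonpositive. The event $\{\Xi\le2A,\ D\ge1/A\}$
has $\Q$-probability at least $1/(2A)$, so it contributes at most
\[
-\frac1{2A^2}\int_{\ln2A}^{\ln4A}e^{\gamma_-u}\,du .
\]
For large $\Lambda$ the total is negative, whence
$v(1)\le\vartheta_T(U,1)\le v(\Lambda)$.

For $x\in[\frac12,2\Lambda]$, \eqref{class} shows that $xv'(x)=\E[\phi(Z_T+\ln x)]$ is
comparable to $\EQ[D]\in[A^{-2},A]$. If $0\notin\Gamma$ the same is true of $|v(x)|$,
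which gives the claim on $|\vartheta_T|$. Finally, concavity gives
\[
\frac{v(2\Lambda)-v(\Lambda)}{2\Lambda-1}\le\vartheta'_T(U,1)\le
2\bigl[v(\Lambda)-v(\tfrac12)\bigr].\qedhere
\]
\end{proof}

We now construct a process $(\gamma_t)$ that satisfies \eqref{cert}. The construction
has one large integer parameter $n$, and we assume for the moment that $T\ge2n$. The
constants $c,C$ do not depend on $n$, while $c_n,C_n$ may. In this section $o(1)$
denotes a quantity that tends to zero as $n\to\infty$, uniformly in $T\ge2n$ and in
$U$. For $n\le t\le T$ define
\[
s(t):=\frac1t-\frac1T+\frac n{T^2},\qquad \rho(t):=t^2s(t),\qquad
\theta(t):=\sqrt{\frac{\ln\rho(t)}{\rho(t)}} .
\]
Since $\frac14\min(t,T-t+n)\le\rho(t)\le2t$, we have
\begin{equation}\label{theta}
\sup_t\theta(t)=o(1),\qquad \int_n^T\theta^3\,dt=o(1),\qquad
\frac{\ln t}t\le2\theta^2 .
\end{equation}
We call a smooth function $F(t,z)$ a \emph{profile} if, for $n\le t\le T$ and
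$a:=z/t\in J_2$,
\begin{equation}\label{profile}
\begin{gathered}
F=O(\ln t),\qquad \partial_z^iF=O(\theta^i)\quad(i=1,2,3),\\
\partial_tF+aF_z+\tfrac12\bs^2(a)\,(F_{zz}+F_z^2)=O(\theta^3).
\end{gathered}
\end{equation}
We use only three profiles: $F=0$ and the two in the next lemma. Let $G_s$ be the
centred Gaussian density with variance $s$.

\begin{lemma}\label{heat}
Let $m\ge0$ be a function on $\R$ with $\int m\le C$. For $j\in\{1,n\}$ put
\[
k_j(u):=\frac T{j^2+T^2u^2},\qquad h_j(s,\cdot):=\frac1n+G_s*k_j*m .
\]
Then $F_j(t,z):=\ln h_j\bigl(s(t),\xi(z/t)\bigr)$ is a profile.
\end{lemma}

\begin{proof}
Write $h=h_j$ and $s=s(t)$. Both $h(s,\cdot)$ and $h(2s,\cdot)$ lie between $1/t$ and
$1+Cs^{-1/2}\le Ct$. This gives the bound on $F_j$. We claim that
\begin{equation}\label{double}
h(2s,u)\le C\rho^2\,h(s,u),\qquad u\in\R .
\end{equation}
For $t\le T/2$ this follows from the preceding bounds, because $\rho\ge t/2$. For
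$t\ge T/2$ we use the inequality $k_j(u')\le2(1+T^2(u-u')^2)k_j(u)$, which
$h(0,\cdot)$ inherits. It gives $h(2s,u)\le2(1+2T^2s)h(0,u)$ and, with Jensen's
inequality, $h(s,u)\ge h(0,u)/[2(1+T^2s)]$. As $T^2s\le4\rho$, the claim follows.

Fix $u$, and let the random variable $\eta$ have density
$G_1(x)h(0,u+\sqrt s\,x)/h(s,u)$. Then
$\partial_u^ih/h=s^{-i/2}\E[\mathrm{He}_i(\eta)]$, where $\mathrm{He}_i$ is the Hermite
polynomial of degree $i$. By \eqref{double},
\[
\E[e^{\eta^2/4}]=\sqrt2\,h(2s,u)/h(s,u)\le C\rho^2 .
\]
Thus $\E|\eta|^i\le C(\ln\rho)^{i/2}$, and $|\partial_u^i\ln h|\le C(t\theta)^i$ for
$i=1,2,3$. The chain rule and $1/t\le C\theta^2$ give the bounds on
$\partial_z^iF_j$. Finally $s'(t)=-t^{-2}$, $\partial_sh=\frac12h_{uu}$ and
$\xi'=1/\bs$. So the left side of the equation in \eqref{profile} equals
$\bs^2\xi''\,\partial_u\ln h/(2t^2)$, which is $O(\theta/t)=O(\theta^3)$.
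\end{proof}

Given a profile $F$, define
\begin{equation}\label{W}
W(t,z):=tI(a)+\delta(a)\bigl[F(t,z)-\tfrac12\ln t\bigr],\qquad a=z/t .
\end{equation}

\begin{lemma}\label{pde}
For large $n$, $n\le t\le T$ and $a\in J_2$, we have $W_z=I'(a)+O(\theta)$,
$W_{zz}=O(\theta^2)$, $W_{zzz}=O(\theta^3)$, and
\begin{gather}
\Psi'(W_z)=a+\bs^2(a)F_z+O(\theta^2),\label{speed}\\
\partial_tW+\Psi(W_z)+\tfrac12\sigma^2(W_z)W_{zz}=O(\theta^3).\label{hj}
\end{gather}
\end{lemma}

\begin{proof}
Let $P:=W-tI(a)$. By \eqref{theta} and \eqref{profile},
\[
P_z=\delta F_z+O(\theta^2),\qquad P_{zz}=\delta F_{zz}+O(\theta^3),\qquad
P_{zzz}=O(\theta^3).
\]
Since $W_z=I'+P_z$ and $W_{zz}=I''/t+P_{zz}$, the bounds on the derivatives follow, and
\eqref{speed} follows from \eqref{delta}. Next, $\partial_t[tI(a)]=-\Psi(I'(a))$ and
\[
\Psi(W_z)=\Psi(I'(a))+aP_z+\frac{P_z^2}{2I''}+O(\theta^3).
\]
The operator $\partial_t+a\partial_z$ annihilates functions of $a$. Hence the left side
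of \eqref{hj} is
\[
\delta\Bigl(\partial_tF+aF_z-\frac1{2t}\Bigr)+\frac{\delta^2F_z^2}{2I''}
+\frac{\bs^2}2\Bigl(\frac{I''}t+\delta F_{zz}\Bigr)+O(\theta^3).
\]
By \eqref{delta} the terms in $1/t$ cancel, and the others add up to $\delta$ times the
left side of the equation in \eqref{profile}.
\end{proof}

The \emph{switching rule} with profile $F$ and starting point $a_0\in J$ is defined as
follows. Take $\gamma_t=\gamma_-$ for $t\le n$. For $t>n$ take
\begin{equation}\label{rule}
\gamma_t:=W_z(t,X_{t-}),
\end{equation}
where $X$ starts from $X_n=na_0$ and has the increments of the log-wealth,
\[
dX_t=dZ_t=\beta(\gamma_t)\,dt+\int\ell_{\gamma_t}(y)\,N(dy,dt),
\]
with one exception. Whenever $X_t$ leaves the interior of $tJ_1$, it is at once
\emph{reset} to the point of $tJ_1$ at distance one from the nearer endpoint. A reset
does not affect wealth. For large $n$, $\gamma_t$ stays in a fixed compact subset of
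$\OO$, so the drift and the jumps of $X$ are bounded and $X_t/t\in J_2$ even before a
reset. Between events $X$ solves an ODE with smooth coefficients, and resets cannot
accumulate. The rule is therefore well defined and predictable.

Let $\tau_*$ be the time of the first reset. For a function $w(t,z)$, let $[w]_t$ be
$w(t,X_t)$ minus the sum of the changes of $w$ caused by resets up to time $t$. Put
\[
L_t:=[W]_t-W(n,X_n)-\ln(M_t/M_n),\qquad n\le t\le T .
\]

\begin{lemma}\label{path}
Use the switching rule with profile $F$. Let $\tilde F$ be any profile and
$f:=\tilde F-F$. For large $n$ the following hold.
\begin{enumerate}
\item[(i)] For fixed $\alpha\in\R$ and any stopping time $\tau$ with values in $[n,T]$,
\[
\EQ\bigl[e^{\alpha L_\tau+[f]_\tau}\,\big|\,\F_n\bigr]=e^{f(n,na_0)+o(1)} .
\]
\item[(ii)] $\Q(\tau_*\le T\,|\,\F_n)=o(1)$.
\item[(iii)] With $B:=C_n(1+N_n)$,
\begin{align}
\ln D&\le\ln\phi(X_T)-(W+f)(T,X_T)+L_T+[f]_T+B,\label{up}\\
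\ln D&\ge\ln\phi(X_T)-W(T,X_T)+L_T-B\qquad\text{on }\{\tau_*>T\}.\label{low}
\end{align}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Write $\ell=\ell_{\gamma_t}(y)$ and evaluate derivatives at $(t,X_{t-})$. Between
events $dL_t=[\partial_tW+\Psi(W_z)]\,dt$. At an event with mark $y$, $L$ jumps by
\[
W(t,X_{t-}+\ell)-W(t,X_{t-})-W_z\ell=\tfrac12W_{zz}\ell^2+O(\theta^3),
\]
and $[f]$ jumps by $f_z\ell+\frac12f_{zz}\ell^2+O(\theta^3)$. By Lemmas \ref{crra} and
\ref{budget}, the relative $\Q$-drift of $e^{\alpha L+[f]}$ is therefore
\begin{multline*}
\alpha\bigl[\partial_tW+\Psi(W_z)+\tfrac12\sigma^2(W_z)W_{zz}\bigr]\\
+\bigl[\partial_tf+\Psi'(W_z)f_z+\tfrac12\sigma^2(W_z)(f_{zz}+f_z^2)\bigr]+O(\theta^3).
\end{multline*}
The first bracket is $O(\theta^3)$ by \eqref{hj}. By \eqref{speed}, the second equals
\[
\partial_tf+af_z+\tfrac12\bs^2(f_{zz}+f_z^2+2F_zf_z)+O(\theta^3).
\]
This is $O(\theta^3)$, as one sees by subtracting the equations \eqref{profile} for
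$\tilde F$ and $F$. So $e^{\alpha L+[f]}$ is the product of its initial value, a factor
$\exp\int O(\theta^3)\,dt$, and the stochastic exponential of a compensated jump
integral with bounded integrand and bounded intensity. The last factor is a
martingale, and \eqref{theta} gives (i).

(ii) Up to the first reset, $X_t/t$ has $\Q$-drift
$[\Psi'(\gamma_t)-X_t/t]/t=O(\theta/t)$, and its martingale part has predictable
quadratic variation with density $O(t^{-2})$. Both are $O(\theta^3)$. Since $J$ is at a
positive distance from the endpoints of $J_1$, Doob's inequality gives (ii).

(iii) By the definition of $L$,
\[
\ln D=\ln\phi(Z_T)-[W]_T+L_T+W(n,X_n)-\ln M_n .
\]
Let $A^\downarrow$ and $A^\uparrow$ be the total sizes of the downward and upward resets.
Then $Z_T=X_T+A^\downarrow-A^\uparrow+Z_n-X_n$, and \eqref{class} gives
\[
\ln\phi(Z_T)\le\ln\phi(X_T)+\gamma_+A^\downarrow-\gamma_-A^\uparrow+C|Z_n-X_n| .
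\]
On the other hand $(W+f)_z=I'(a)+o(1)$. This exceeds $\gamma_+$ along a downward reset
and is less than $\gamma_-$ along an upward one. Therefore
\[
[W+f]_T\ge(W+f)(T,X_T)+\gamma_+A^\downarrow-\gamma_-A^\uparrow .
\]
The quantities $|Z_n-X_n|$, $|W(n,X_n)|$ and $|\ln M_n|$ are at most $C_n(1+N_n)$, and
\eqref{up} follows. If there is no reset, then $[W]_T=W(T,X_T)$ and
$Z_T-X_T=Z_n-X_n$, which gives \eqref{low}.
\end{proof}

It remains to fit the function $m$ of Lemma \ref{heat} to the utility. Let
$\Phi(a):=\phi(aT)e^{-TI(a)}$. We take $m=0$ outside $\xi(J_1)$ and, for $a\in J_1$,
one of
\begin{align}
m(\xi(a))&:=\sqrt T\,\Phi(a)^{1/\delta(a)},\label{m1}\\
m(\xi(a))&:=T^{\delta(a)/2}\,\Phi(a).\label{m2}
\end{align}
The second choice is needed only in Section 5.

\begin{lemma}\label{fit}
Let $U\in\UG$, let $m$ be given by \eqref{m1} or \eqref{m2}, and suppose that
$\int_{\xi(J)}m\asymp1$. Then $\int m\le C$, and for large $n$:
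\begin{enumerate}
\item[(i)] on $\xi(J_1)$ and at $s=s(T)$, we have $m\le C_nh_1$ and $h_1-2h_n\le C_nm$;
\item[(ii)] if $a_0$ maximizes $F_1(n,na)$ over $a\in J\cap n^{-1}\mathbb Z$, then
$e^{F_1(n,na_0)}\ge c$ and $e^{F_n(n,na_0)}=o(1)$;
\item[(iii)] $F_1(t,z)\le C$ when $z/t$ is in a fixed small neighbourhood of an
endpoint of $J_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $I'(a_+)=\gamma_+$ and $I''\asymp1$, \eqref{class} gives, for $u\ge0$ and
arguments in $J_1$,
\[
\Phi(a_+-u)\ge\Phi(a_+)e^{-CTu^2},\qquad \Phi(a_++u)\le\Phi(a_+)e^{-cTu^2}.
\]
Also $T^{\delta(a_+\pm u)/2}=T^{\delta(a_+)/2}e^{O(u\sqrt T)}$. The first inequality, used
for $u\le|J|/\sqrt T$, shows that $m(\xi(a_+))\le C\sqrt T$. The second then gives
\begin{equation}\label{tail}
m(\xi(a_++u))\le C\sqrt T\,e^{-cTu^2}.
\end{equation}
The same holds to the left of $a_-$, so $\int m\le C$.

(i) The function $\ln\Phi$ is $CT$-Lipschitz on $J_1$. Since $m\asymp1$ at some point
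of $\xi(J)$, we also have $|\ln\Phi|\le CT$. Thus $\ln m$ is $CT$-Lipschitz on
$\xi(J_1)$. Recall that $s(T)=n/T^2$. The first inequality follows because
$G_{s(T)}*k_1\ge c_nT$ on $[-1/T,1/T]$. The second follows from
$k_1\le T\mathbf 1_{[-n/T,n/T]}+2k_n$ and from $m(u')\le m(u)e^{CT|u-u'|}$, which holds
for $u\in\xi(J_1)$ and all $u'\in\R$.

(ii) We have $1/(2n)\le s(n)\le1/n$. The kernel $G_{s(n)}*k_1$ is symmetric and has
mass at least $c$ on $[0,|\xi(J)|/2]$. Hence $\int_{\xi(J)}h_1(s(n),u)\,du\ge c$, and
$F_1(n,z)\ge-C$ for some $z\in nJ$. As $|\partial_zF_1|\le C$, we may take $z$ to be an
integer. On the other hand $\int k_n\le4/n$, so $h_n(s(n),\cdot)\le1/n+C/\sqrt n$.

(iii) By \eqref{tail}, $m\le C$ outside any fixed neighbourhood of $\xi(J)$. The rest
of $m$ contributes a bounded amount to $h_1$, because $(G_s*k_1)(u)\le C/|u|$.
\end{proof}

We can now prove the main result. Recall that $\Y_T(U,x)$ is the unique positive
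solution of \eqref{Y}.

\begin{theorem}\label{main}
Under assumption {\rm(A)} there is a constant $C$, depending only on the market and on
$\Gamma$, such that the following hold for all $T\ge1$, $x>0$ and $U\in\UG$.
\begin{enumerate}
\item[(a)] $C^{-1}\,\Y_T(U,x)\le x\,\vartheta_T'(U,x)\le C\,\Y_T(U,x)$.
\item[(b)] If $0\notin\Gamma$, then also
$C^{-1}\,\Y_T(U,x)\le|\vartheta_T(U,x)|\le C\,\Y_T(U,x)$.
\item[(c)] There is a strategy of the form $\pi_t=\hpi(\gamma_t)$ with
\[
\E\bigl[U(CxV_T^\pi)\bigr]\ge\vartheta_T(U,x).
\]
\end{enumerate}
More precisely, there is an integer $n$, depending only on the market and on $\Gamma$,
such that in {\rm(c)} one can take $\gamma_t\equiv\gamma_-$ if $T<2n$. If $T\ge2n$, one
can take the switching rule \eqref{rule} with profile $F_1$ and the starting point of
Lemma \ref{fit}, where $m$ is given by \eqref{m1} for the utility
$U(x\,\cdot)/\Y_T(U,x)$.
\end{theorem}

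\begin{proof}
Replacing $U$ by $U(x\,\cdot)/\Y_T(U,x)$, we may assume that $x=1$ and $\Y=1$. By Lemma
\ref{verif}, it suffices to prove \eqref{cert} with $A$ independent of $T$ and $U$.

Let $T\ge2n$. Equation \eqref{Y} says that
$\int_\Gamma m(\xi(\Psi'(\gamma)))\,d\gamma=1$, so Lemma \ref{fit} applies. By \eqref{W}
and \eqref{m1},
\begin{equation}\label{match}
\ln\phi(z)-W(T,z)=\delta(a)\ln\frac{m(\xi(a))}{h_1(s(T),\xi(a))},\qquad a=z/T\in J_1 .
\end{equation}
This is at most $C_n$ by Lemma \ref{fit}(i). So \eqref{up} with $f=0$ gives
$\ln D\le C_n+L_T+B$. The variable $B$ is $\F_n$-measurable, and its exponential moments
under $\Q$ are bounded because the intensity is bounded. Lemma \ref{path}(i) with
$\alpha=q$ and $f=0$ now yields $\EQ[D^q]\le C_n$.

For the second condition in \eqref{cert}, take $f=F_n-F_1$, so that $e^f=h_n/h_1$. By
Lemma \ref{path}(i) with $\alpha=0$ and Lemma \ref{fit}(ii), $\EQ[e^{[f]_T}]=o(1)$.
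Together with Lemma \ref{path}(ii), this shows that the event
\[
\{\tau_*>T\}\cap\{e^{f(T,X_T)}\le\tfrac14\}
\]
has $\Q$-probability $1-o(1)$. On it we have $h_1\le2(h_1-2h_n)\le C_nm$ at the
terminal point, so \eqref{low} and \eqref{match} give $\ln D\ge L_T-B-C_n$. Lemma
\ref{path}(i) also gives $\EQ[e^{-L_T}]=1+o(1)$, whence $\Q(L_T<-3)\le1/8$ for large
$n$. Moreover $\Q(B>C_n')\le1/8$ for a suitable $C_n'$. We can therefore fix $n$,
independently of $T$ and $U$, such that $\Q(D\ge c_n)\ge1/2$.

If $1\le T<2n$, then \eqref{Y} and \eqref{class} give $|\ln\phi(0)|\le C_n$. Hence
$|\ln D|\le C_n(1+N_T)$, and \eqref{cert} holds again.
\end{proof}

\begin{remark}
The loss in (c) is that of a fee charged at the rate $(\ln C)/T$. For
$\phi(z)=e^{\gamma z}$, Laplace's method in \eqref{Y} gives
$\Y\asymp x^\gamma e^{T\Psi(\gamma)}$, in agreement with the CRRA solution. In general
$\Y$ is the Luxemburg norm with exponent $p(\cdot)$, or quasi-norm if $p<1$ somewhere,
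of the numerator in \eqref{Y} with respect to $\sqrt T\,d\gamma$. It is linear in $U$
when $\hpi$ is constant on $\Gamma$. No non-lattice condition on the jumps is needed.
\end{remark}

\section{Examples and applications}

\subsection{One fund for all investors}

A fund manager knows that the utility of a client belongs to $\UG$, and nothing more.
We determine how much additional capital makes up for this ignorance. Put
$\kappa_\Gamma:=\max_\Gamma\kappa$, with $\kappa$ as in \eqref{pk}.

\begin{theorem}\label{fund}
Assume {\rm(A)} and $0\notin\Gamma$.
\begin{enumerate}
\item[(a)] There are a constant $C$ and a single strategy $\pi^\circ$, admissible for
every horizon, such that
\[
\E\bigl[U\bigl(CT^{\kappa_\Gamma}xV_T^{\pi^\circ}\bigr)\bigr]\ge\vartheta_T(U,x)
\qquad\text{for all }T\ge1,\ x>0,\ U\in\UG .
\]
\item[(b)] For each $\gamma_0$ in the interior of $\Gamma$ there is $c>0$ such that the
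following holds for all large $T$. If $w>0$ and an admissible $\pi$ satisfy
$\E[U(wV^\pi_T)]\ge\vartheta_T(U,1)$ for all $U\in\UG$, then
$w\ge c\,(T/\ln T)^{\kappa(\gamma_0)}$.
\end{enumerate}
Consequently the infimum of such $w$ is $T^{\kappa_\Gamma+o(1)}$ as $T\to\infty$.
\end{theorem}

\begin{proof}
We use the function
\[
\eta_{U,w}(z):=\phi(z+\ln w)\,e^{-TI(z/T)}\,T^{-\delta(z/T)/2},\qquad z\in TJ_1 .
\]
Its logarithm is $C$-Lipschitz. A change of variables in \eqref{Y} gives
\begin{equation}\label{unit}
\int_{TJ}\Bigl(\frac{\eta_{U,w}(z)}{\Y_T(U,w)}\Bigr)^{1/\delta(z/T)}dz\asymp1,
\end{equation}
and this relation determines $\Y_T(U,w)$ up to a bounded factor.

\smallskip
(a) Consider the switching rules with profile $F=0$ and starting points
$a_0\in J\cap n^{-1}\mathbb Z$. For these rules
\[
\gamma_t=I'(a)-\frac{\delta'(a)\ln t}{2t},\qquad a=X_{t-}/t,\quad t>n,
\]
which involves neither $U$ nor $T$. The fund divides its capital equally among these
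finitely many rules and pools the accounts as in \eqref{pool}. It suffices to show that,
for each $T$ and $U$, one of the rules satisfies the inequality in (a) with $x=1$. For
bounded $T$ this follows from Lemma \ref{verif}, as at the end of the proof of Theorem
\ref{main}. So let $T$ be large.

\emph{Step 1.} We show that $n$ can be fixed so that, for each $U$ and $w>0$, one of the
rules satisfies
\begin{equation}\label{linear}
\E[\phi(Z_T+\ln w)]\asymp\mathcal L(U,w):=
\int_J\phi(aT+\ln w)\,e^{-TI(a)}\,T^{\delta(a)/2}\,da .
\end{equation}
By scaling we may assume $w=1$ and $\mathcal L=1$. Take $m$ from \eqref{m2} and $a_0$ from
Lemma \ref{fit}. Then $\E[\phi(Z_T)]=\EQ[D]$ and $\phi(z)e^{-W(T,z)}=m(\xi(z/T))$. By
\eqref{up} with $f=F_1$ and Lemma \ref{fit}(i), $D\le C_ne^{L_T+[F_1]_T+B}$. Lemma
\ref{path}(i) gives $\EQ[D]\le C_n$.

For the lower bound, $o(1)$ refers to $n\to\infty$ as in Section 4. Apply Lemma
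\ref{path}(i) with $\alpha=1$, $f=F_1$ and $\tau=\tau_*\wedge T$. On $\{\tau_*\le T\}$ we
have $[F_1]_\tau\le C$ by Lemma \ref{fit}(iii). By Cauchy--Schwarz, Lemma \ref{path}(ii)
and the case $\alpha=2$, $f=0$ of Lemma \ref{path}(i), this event contributes $o(1)$.
With Lemma \ref{fit}(ii) we obtain
\[
\EQ\bigl[e^{L_T+F_1(T,X_T)}\mathbf 1_{\{\tau_*>T\}}\,\big|\,\F_n\bigr]\ge c-o(1).
\]
The same expression with $F_n$ in place of $F_1$ is $o(1)$, by Lemmas \ref{path}(i) and
\ref{fit}(ii). Since $C_nm\ge h_1-2h_n$, inequality \eqref{low} gives $\EQ[D]\ge c_n$
once $n$ is large. We fix such an $n$.

\emph{Step 2.} Write $\eta=\eta_{U,1}$ and $\Y=\Y_T(U,1)$. By \eqref{unit} and the
Lipschitz property, $\eta\le C\Y$ on $TJ$. Since $p\ge1$ for $\gamma>0$ and $p\le1$ for
$\gamma<0$, \eqref{unit} gives
\begin{equation}\label{L1}
\Y\le C\int_{TJ}\eta\quad\text{if }\gamma_->0,\qquad\qquad
\Y\ge c\int_{TJ}\eta\quad\text{if }\gamma_+<0 .
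\end{equation}
Let $w=T^{\kappa_\Gamma}$. Substituting $z=aT+\ln w$ and using
$1-\delta=\gamma\kappa(\gamma)$ at $\gamma=I'(z/T)$, we find
\begin{equation}\label{shift}
\mathcal L(U,w)\asymp\int_{TJ+\ln w}\eta(z)\,T^{\gamma(\kappa_\Gamma-\kappa(\gamma))}\,dz .
\end{equation}
Here $z/T$ is within $(\ln T)/T$ of $J$. So the power of $T$ is at least $c$ if
$\gamma_->0$, and at most $C$ if $\gamma_+<0$. Within distance $2\ln T$ of $Ta_-$ the slope
of $\ln\eta$ is at least $-C(\ln T)/T$, and within that distance of $Ta_+$ it is at most
$C(\ln T)/T$. Hence $\int_{TJ+\ln w}\eta\asymp\int_{TJ}\eta$.

Combining \eqref{linear}--\eqref{shift} with Theorem \ref{main}(b) and
$|U(e^z)|\asymp\phi(z)$, we get
\[
\E[U(wV_T)]\ge c\,\vartheta_T(U,1)\quad\text{if }\gamma_->0,\qquad
\E|U(wV_T)|\le C|\vartheta_T(U,1)|\quad\text{if }\gamma_+<0 .
\]
Since $|U(e^z)|$ satisfies \eqref{class}, multiplying $w$ by a constant removes the
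factor $c$ or $C$. This proves (a).

\smallskip
(b) Here constants may depend on $\gamma_0$. Since $\vartheta_T$ is strictly increasing
and $\kappa\le1$, we may assume $1\le w\le T$. Let $\mathcal S$ be the set of integers
$i$ with $|i-T\Psi'(\gamma_0)|\le T/\ln T$. For $i\in\mathcal S$ define $U_i\in\UG$ by
\[
\phi_i(z):=e^{TI(i/T)}\,T^{\delta(i/T)/2}\exp\min\{\gamma_-(z-i),\gamma_+(z-i)\}.
\]
For large $T$, the slope of $\ln\eta_{U_i,w}$ on $TJ$ lies in $[c,C]$ to the left of
$i-\ln w$ and in $[-C,-c]$ to the right. At that point
$\eta_{U_i,w}\asymp w^{I'(i/T)}\asymp w^{\gamma_0}$. By \eqref{unit},
$\Y_T(U_i,1)\asymp1$.

Let $\bar U:=\sum_iU_i\in\UG$. Then $\eta_{\bar U,w}\asymp w^{\gamma_0}$ on an interval of
length $|\mathcal S|$, and it decays exponentially outside this interval. On the
interval $\delta(z/T)=1/p(\gamma_0)+O(1/\ln T)$. So \eqref{unit} gives
\[
\Y_T(\bar U,w)\asymp w^{\gamma_0}|\mathcal S|^{1/p(\gamma_0)} .
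\]
The hypothesis implies $\vartheta_T(\bar U,w)\ge\sum_i\vartheta_T(U_i,1)$. By Theorem
\ref{main}(b), $w^{\gamma_0}|\mathcal S|^{1/p(\gamma_0)}$ is therefore at least
$c|\mathcal S|$ if $\gamma_0>0$, and at most $C|\mathcal S|$ if $\gamma_0<0$. In both
cases $w\ge c|\mathcal S|^{\kappa(\gamma_0)}$. The last assertion of the theorem follows
from the continuity of $\kappa$.
\end{proof}

\subsection{Piecewise linear margin payments}

Let $d=1$. If $\hpi$ is constant near $\gamma$, then $p(\gamma)=1$ and
$\kappa(\gamma)=0$. Suppose instead that $\hpi(\gamma)\neq0$ is interior to $K$ and that
$g$ is affine near it. Then $\zeta$ is locally constant, so equality holds in
\eqref{mono}. Also $\hpi'\ne0$, because $\int y(1+\pi y)^{\gamma-1}\nu(dy)$ has a nonzero
derivative in $\gamma$ for $\pi\ne0$. It follows that
\begin{equation}\label{cos}
p=1+\frac{\gamma\,\omega^2}{1-\gamma},\qquad
\kappa=\frac{\omega^2}{1-\gamma+\gamma\omega^2},
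\end{equation}
where $\omega\in(0,1]$ is the cosine of the angle between $\ell_\gamma$ and
$1-e^{-\ell_\gamma}$ in $L^2(\nu_\gamma)$. As $u/(1-e^{-u})$ is strictly increasing,
$\omega=1$ exactly when there is only one nonzero jump size. In that case $\kappa=1$, and
otherwise $0<\kappa<1$.

\begin{example}[Borrowing spread]
Let $K=[0,\infty)$ and $g(\pi)=-(R-r)(\pi-1)^+$. Suppose that the jumps are positive and
that $\mu<r<R<\mu+\int y\,\nu(dy)$. The increasing function
$\gamma\mapsto\mu+\int y(1+y)^{\gamma-1}\nu(dy)$ takes the values $r$ and $R$ at points
$\gamma_r<\gamma_R<1$. As in \cite{JS}, $\hpi=1$ on $[\gamma_r,\gamma_R]$, while $\hpi$
solves $\mu+\zeta=r$ to the left of this interval and $\mu+\zeta=R$ to the right. By the
implicit function theorem, (A) holds for every $\Gamma$ that avoids the two points
$\gamma_r$ and $\gamma_R$.

If $\Gamma$ lies between them, \eqref{Y} is a linear formula and $\kappa_\Gamma=0$. If
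$\Gamma$ lies in the lending or the borrowing range, the exponents are given by
\eqref{cos}. Thus, for $0\notin\Gamma$, the cost of a single fund stays bounded in the
first case and grows like a positive power of $T$ in the second.
\end{example}

\begin{example}[Stock loan fee]
Let $K=(-\infty,1]$ and $g(\pi)=(r-r^L)\pi^-$ with $r^L\ge r$. Suppose that the jumps are
negative and that
\[
\mu+\int y\,\nu(dy)<2r-r^L<\mu .
\]
For every $\gamma<1$ the equation $\mu+\int y(1+\pi y)^{\gamma-1}\nu(dy)=2r-r^L$ has a
unique solution $\hpi(\gamma)<0$, and (A) holds with $\OO=(-\infty,1)$. Theorem
\ref{main}, with $p$ given by \eqref{cos}, therefore applies to every utility function
whose relative risk aversion is bounded away from zero and infinity. The inequalities
above hold for the short-selling parameters of \cite{JS}, namely $\mu=0.07$, $r=0.03$,
$r^L=0.05$ and unit intensity, when $-\ln(1+Y_k)$ is exponential with rate $10$.
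\end{example}

\end{document}
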